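# A Complexity Dichotomy for Fast-Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast-Lipschitz optimization solves certain non-convex problems by computing the fixed point of their constraints. The problems are selected by qualifying conditions, which are bounds on the gradients. This paper determines which gradient bounds allow efficient solution by any method. For every open connected set of admissible Jacobians, with any number of inequality constraints, there are only two possibilities. Either the optimum can be recognized from the constraint values alone and $O(\log(1/\varepsilon))$ evaluations give accuracy $\varepsilon$, or every algorithm needs $\Omega(1/\varepsilon)$ evaluations. For convex sets of Jacobians, the count in the first case is quadratic in the dimension and logarithmic in all other parameters. For contractive problems in Fast-Lipschitz form, the first case occurs exactly when the problems are Fast-Lipschitz, and we find the exact exponent in the second. The method also finds approximate fixed points of nonexpansive maps in an arbitrary norm with $O(n^2\log(1/\varepsilon))$ evaluations, answering a question of Haslebacher, Lill, Schnider and Weber.

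## I. Introduction

Fast-Lipschitz optimization was introduced by Fischione [2] and extended by Jakobsson, Fischione and Weeraddana [1]. It concerns the maximization of $f_0(x)$ subject to $x\le f(x)$. When the gradients of $f_0$ and $f$ satisfy a *qualifying condition*, the optimum is the fixed point of $f$. A network can then find it by evaluating its constraints, without dual variables and without convexity. The framework grew out of the interference function approach to radio power control [3].

The conditions in [1] are only sufficient. Gradient bounds also define much harder classes, such as monotonic optimization [4] and general Lipschitz optimization [5]. This raises the question of which gradient bounds make a class easy. In particular, could a class that is not Fast-Lipschitz be solved just as quickly by another method, for instance a Lagrangian one?

A second question concerns speed. If $f$ has contraction factor $\alpha$, fixed point iteration takes about $\log(1/\varepsilon)/(1-\alpha)$ steps. Much better bounds are known for particular norms:

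- In the Euclidean norm, $O(n\log(1/\varepsilon))$ evaluations suffice [6].
- Chen, Li and Yannakakis [7] obtained a bound polynomial in $n$ and $\log(1/\varepsilon)$ for the maximum norm.
- Haslebacher et al. [8] obtained $O(n^2(\log\frac1\varepsilon+\log\frac1{1-\alpha}))$ for every $\ell_p$ norm, and asked whether this extends to all norms.
- Polynomial running time has recently been reached for fixed $\ell_p$ norms [9], [10], and for the maximum norm by OpenAI and Fearnley (see the account in [11]).

The conditions of [1] allow any norm, so these results do not cover them.

This paper answers both questions. We 1) give an exact qualifying condition that separates logarithmic complexity from complexity at least $1/\varepsilon$, 2) prove a bound on the logarithmic side whose leading term $n(n+1)\ln(1/\varepsilon)$ is the same for every convex condition, 3) determine the exponent on the hard side for problems in Fast-Lipschitz form, and 4) extend the dichotomy to node-wise conditions on sparse networks. The upper bounds count evaluations, that is, rounds in which each node reports one number. They do not bound the computation needed to choose the next point.

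Several ingredients have precedents. Discarding a $1/(n+1)$ fraction of the candidates in each round comes from the centerpoint theorem [12], and [7], [8] obtain good query points from Brouwer's theorem. Our argument combines a continuous selection in the manner of Browder [13] with covering dimension and a degree computation. The piecewise linear homeomorphism of Section III-B is related to Robinson's normal maps [14], and stability of a single optimal basis is studied in interval linear programming [15]. The lower bounds use the classical device of a hidden bump [5].

Section II fixes the model. Section III states and proves the dichotomy. Section IV treats the Fast-Lipschitz form and arbitrary norms, and Section V treats sparse networks. Section VI shows that a constant appearing in [1] is a sharp complexity threshold. Section VII concludes.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Inequalities are element-wise. As in [1], $\nabla f$ is the transposed Jacobian. We consider

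$$
\max_{x\in\mathbb R^n} f_0(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i\in\mathcal I),\qquad g_i(x)=0\ \ (i\in\mathcal E),\tag{1}
$$

where $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, $|\mathcal E|\le n$, and all functions are $C^1$. Put $g_0=-f_0$ and $g=(g_1,\dots,g_m)$. Let $J(x)$ be the matrix with rows $\nabla g_i(x)^T$, $0\le i\le m$. For a matrix $M$ of this shape, $M_i$ is row $i$, and $\hat M$ is $M$ without row $0$. The bounding box is $\mathcal D=[-1,1]^n$.

### B. Problem classes and their complexity

**Definition 1.** A *qualifying condition* is a set $\mathcal Q\subseteq\mathbb R^{(m+1)\times n}$. For compact $\mathcal K\subseteq\mathcal Q$, the class $\mathcal P(\mathcal K)$ consists of the problems (1) that satisfy $J(x)\in\mathcal K$ for all $x\in\mathbb R^n$ and have an optimal point in $\mathcal D$. We put $L=\max_{M\in\mathcal K}\|M\|$.

Strict inequalities on the gradients give an open set $\mathcal Q$, and passing to $\mathcal K$ means that they hold with a margin. If $\mathcal K$ is convex, averaging $J$ along a segment shows that for all $x,x'$ there is $M\in\mathcal K$ with

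$$
g_i(x)-g_i(x')=M_i(x-x')\qquad(0\le i\le m).\tag{2}
$$

**Definition 2.** An *$\varepsilon$-solution* is a point $x\in\mathbb R^n$ that violates no constraint by more than $\varepsilon$ and satisfies $f_0(x)\ge f_0(z)-\varepsilon$ for every feasible $z\in\mathcal D$. An *evaluation* returns $g_0,\dots,g_m$ at one point. $N(\mathcal K,\varepsilon)$ is the least number of evaluations with which an algorithm that knows $\mathcal K$ finds an $\varepsilon$-solution of every problem in $\mathcal P(\mathcal K)$.

Any point within $\varepsilon/L$ of an optimum is an $\varepsilon$-solution. Our algorithms are deterministic. Our lower bounds also hold for randomized algorithms that succeed with probability $1/2$ and receive all derivatives at each evaluated point.

### C. Fast-Lipschitz optimization

Problem (1) is in *Fast-Lipschitz form* if $m=n$ and $g_i(x)=x_i-f_i(x)$. It is *Fast-Lipschitz* if $f$ has a unique fixed point and this point is the unique optimum. The general qualifying condition of [1] makes $f$ a contraction in some norm and ensures that

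$$
(I-\nabla f)^{-1}\nabla f_0>0.\tag{3}
$$

Vector objectives are reduced to scalar ones in [1], so we treat scalar objectives only.

### D. Standard tools

**(T1) Fritz John conditions** [16]. At an optimum $x^\star$ of (1) there is $\lambda\ne0$ with $\lambda^TJ(x^\star)=0$, $\lambda_i\ge0$ for $i\notin\mathcal E$, and $\lambda_i=0$ for every inactive inequality.

**(T2) Hadamard–John theorem** [17]. A local homeomorphism $\mathbb R^k\to\mathbb R^k$ whose local inverses have a common Lipschitz constant is a homeomorphism of $\mathbb R^k$.

**(T3) Homotopy invariance of degree.** Let $X\subset\mathbb R^n$ be a cube centered at $0$. If a continuous homotopy $w_t:X\to\mathbb R^n$ has no zero on $\partial X$ and $w_1$ is the identity, then $w_0$ has a zero.

## III. An Exact Qualifying Condition

### A. The condition and the dichotomy

**Definition 3.** A *multiplier* of $M$ is a nonzero $\lambda\in\mathbb R^{m+1}$ with $\lambda^TM=0$ and $\lambda_i\ge0$ for $i\notin\mathcal E$. Put $S(\lambda)=\mathcal E\cup\{i:\lambda_i\ne0\}$. The *defect* $d(\mathcal Q)$ is the least integer $d\ge0$ such that $|S(\lambda)|\ge n+1-d$ for every multiplier of every $M\in\mathcal Q$.

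> **Exact Qualifying Condition (EQC).** $d(\mathcal Q)=0$.

Without equality constraints, EQC says that the origin is never a convex combination of $n$ or fewer of the gradients $\nabla g_0,\dots,\nabla g_m$.

**Theorem 4.** *Let $\mathcal Q$ be open and connected, with defect $d$.*

*(a) If $d=0$, then $N(\mathcal K,\varepsilon)=O(\log(1/\varepsilon))$ for every compact $\mathcal K\subset\mathcal Q$.*

*(b) If $d=0$ and $\mathcal K\subset\mathcal Q$ is compact and convex, then for $0<\varepsilon\le L$,*

$$
N(\mathcal K,\varepsilon)\le1+n(n+1)\ln\frac{5\kappa^2L}{\varepsilon}+(n+1)^2\ln(m+1),\tag{4}
$$

*where $\kappa$ is the condition number defined in (5) below.*

*(c) If $d\ge1$, then $N(\mathcal K,\varepsilon)=\Omega(\varepsilon^{-d})$ for some compact convex $\mathcal K\subset\mathcal Q$.*

*The algorithms in (a) and (b) use only the values of the constraints.*

Thus gradients and dual variables never move a class from one side of the dichotomy to the other. The theorem is proved in Section III-C.

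### B. Properties of problems that satisfy EQC

Throughout this subsection, $\mathcal Q$ is connected and satisfies EQC. A *basis* of $M$ is a set of size $n+1$ of the form $S(\lambda)$, where $\lambda$ is a multiplier of $M$. For an index set $B\supseteq\mathcal E$, define

$$
p_{M,B}(v)=\max\bigl(\{M_iv:i\in B\setminus\mathcal E\}\cup\{|M_iv|:i\in\mathcal E\}\bigr).
$$

**Lemma 5.** *Let $M\in\mathcal Q$.*

*(i) For every multiplier $\lambda$ of $M$, the set $S(\lambda)$ contains a basis.*

*(ii) A set $B\supseteq\mathcal E$ of size $n+1$ is a basis of $M$ if and only if $p_{M,B}(v)>0$ for all $v\ne0$.*

*(iii) All matrices in $\mathcal Q$ have the same bases.*

*Proof.* The equality rows are independent, since a relation among them would be a multiplier with $|S(\lambda)|\le n$. Their common kernel $V$ therefore has dimension $k=n-|\mathcal E|$. For $i\notin\mathcal E$, let $a_i$ be the restriction of $M_i$ to $V$. Multipliers correspond to nontrivial nonnegative relations among the $a_i$. EQC says that $0$ is not a convex combination of $k$ or fewer of them. Carathéodory's theorem now gives (i).

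If $0$ lies in the convex hull of $k+1$ of the $a_i$, then it lies in the interior, because every other point of the hull is a convex combination of at most $k$ of them. Being in the interior is equivalent to $\max_i a_iv>0$ for all nonzero $v\in V$. This gives (ii).

For fixed $B$, the set of matrices having $B$ as a basis is open in $\mathcal Q$ by (ii). It is also closed: a limit of normalized multipliers is a multiplier with $S(\lambda)\subseteq B$, and EQC forces equality. Connectedness gives (iii). ∎

If there are no bases, then $\mathcal P(\mathcal K)$ is empty by (T1) and there is nothing to prove. Assume that bases exist, and put

$$
\sigma=\min\{p_{M,B}(v):M\in\mathcal K,\ B\text{ a basis},\ \|v\|=1\}>0,\qquad\kappa=L/\sigma\ge1.\tag{5}
$$

For $s\in\mathbb R^m$, use the convention $s_0=0$ and let $\tau(s)=\max_{i\in\mathcal I\cup\{0\}}s_i$. Define

$$
F_B=\{s:\ s_i=0\ (i\in\mathcal E),\ \ s_i=\tau(s)\ (i\in B\setminus\mathcal E)\},\qquad F=\bigcup_{B\text{ a basis}}F_B .
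$$

Each $F_B$ is a polyhedral convex cone, and $F$ depends only on $\mathcal Q$. The condition $g(x)\in F$ will take the place of the fixed point equation.

**Lemma 6.** *Let $M\in\mathcal K$.*

*(i) For all $v\in\mathbb R^n$ and $s,s'\in F$,*

$$
\sigma\|v\|\le\|\hat Mv+s-s'\|.\tag{6}
$$

*(ii) Every $y\in\mathbb R^m$ has a unique representation $y=\hat Mv+s$ with $s\in F$. The resulting map $v=v_M(y)$ is continuous and vanishes exactly on $F$.*

*(iii) Every optimum $x^\star$ of a problem in $\mathcal P(\mathcal K)$ satisfies $g(x^\star)\in F$.*

*Proof.* (i) Let $e=\hat Mv+s-s'$. Replacing $(v,s,s')$ by $(-v,s',s)$ only changes the sign of $e$. We may therefore assume that either $\tau(s)>\tau(s')$, or $\tau(s)=\tau(s')$ and $M_0v\le0$.

Let $s\in F_B$. For $i\in B\cap\mathcal I$ we have $M_iv=e_i+s_i'-\tau(s)\le e_i$. For $i\in\mathcal E$ we have $M_iv=e_i$. If $0\in B$, then $\tau(s)=0$, so the second alternative holds and $M_0v\le0$. Hence $p_{M,B}(v)\le\|e\|$, which proves (6).

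(ii) Minimize $\tau(y+\hat Mu)$ over those $u$ for which the coordinates in $\mathcal E$ of $y+\hat Mu$ vanish. This is a feasible and bounded linear program.

If the minimum is positive, duality gives a multiplier supported on $\mathcal E$ and the rows that attain $\tau$. If the minimum is zero, minimize $M_0u$ over all minimizers. This second program is bounded, since an unbounded direction $v$ would have $p_{M,B}(v)\le0$ for every basis. Duality gives a multiplier supported on $\mathcal E$, row $0$ and the tight inequalities.

In both cases Lemma 5(i) shows that $y+\hat Mu\in F$, and we take $v=-u$. Uniqueness and continuity follow from (6).

(iii) This follows from (T1) and Lemma 5(i). ∎

### C. Proof of Theorem 4

The proof has four steps.

1. Lemma 7 turns the absence of a continuous selection into a search procedure.
2. Lemma 8 applies it to the condition $g(x)\in F$ and proves (b).
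3. Lemma 9 gives an error bound without convexity and proves (a).
4. Lemma 10 proves (c).

In the next lemma, $C_h(x)$ should be read as the set of answers at $x$ that are compatible with hypothesis $h$. An answer $y\notin C_h(x)$ *eliminates* $h$.

**Lemma 7.** *Let $X\subset\mathbb R^n$ be compact and let $\mathcal H$ be finite. For $h\in\mathcal H$ and $x\in X$, let $C_h(x)\subseteq\mathbb R^m$ be convex, possibly empty. Suppose that*

- *the set $\{x\in X:y\in C_h(x)\}$ is open in $X$ for all $h$ and $y$, and*
- *no continuous map $y:X\to\mathbb R^m$ satisfies $y(x)\in\bigcup_hC_h(x)$ for all $x$.*

*Then one can adaptively choose at most $1+(n+1)\ln|\mathcal H|$ points of $X$ so that every hypothesis is eliminated, whatever the answers are.*

*Proof.* Let $\mathcal H'\ne\emptyset$ be the set of remaining hypotheses. We claim that at some $x$ every answer eliminates at least $|\mathcal H'|/(n+1)$ of them. Then at most $|\mathcal H|e^{-t/(n+1)}$ remain after $t$ rounds, and the lemma follows.

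Suppose the claim fails. Then each $x$ has an answer $y_x$ and a set $E_x\subset\mathcal H'$ with $|E_x|<|\mathcal H'|/(n+1)$, such that $y_x\in C_h(x)$ for all $h\in\mathcal H'\setminus E_x$. By the first assumption there is a neighborhood $U_x$ such that $y_x\in C_h(x')$ for all these $h$ and all $x'\in U_x$.

Triangulate $\mathbb R^n$, and let $\psi_k$ be the barycentric coordinate function of vertex $k$. If the triangulation is fine enough, the support of each $\psi_k$ in $X$ lies in some $U_{x_k}$. Put

$$
y(x)=\sum_k\psi_k(x)\,y_{x_k}.
$$

At any $x$, at most $n+1$ of the $\psi_k$ are nonzero. The corresponding sets $E_{x_k}$ cannot cover $\mathcal H'$, so some $h\in\mathcal H'$ lies in none of them. By convexity $y(x)\in C_h(x)$. This contradicts the second assumption. ∎

**Lemma 8.** *Theorem 4(b) holds.*

*Proof.* Put $\rho=\varepsilon/(2\kappa L)$ and $\delta=\rho/(2\kappa)$. Let $Z\subset\mathcal D$ be a $\delta$-net of $\mathcal D$ with $|Z|\le\lceil1/\delta\rceil^n\le(5\kappa^2L/\varepsilon)^n$. A hypothesis is a pair $h=(z,B)$ consisting of a net point and a basis, so $|\mathcal H|\le|Z|(m+1)^{n+1}$.

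Let $X=\{x:\|x\|\le\kappa+2\}$. Put $C_h(x)=\emptyset$ if $\|x-z\|\le\rho$, and otherwise

$$
C_h(x)=\{\hat M(x-z)+s+e:\ M\in\mathcal K,\ s\in F_B,\ \|e\|<\sigma\rho\}.
$$

These sets are convex. The first assumption of Lemma 7 holds because a small change in $x$ can be absorbed into $e$.

*There is no continuous selection.* Suppose $y(\cdot)$ is one. At each $x$, write $y(x)=\hat M(x-z)+s+e$ as above, with $\|x-z\|>\rho$. If $y(x)\in F$, then (6) gives $\sigma\|x-z\|\le\|e\|<\sigma\rho$, which is false. So $y$ avoids $F$ on all of $X$.

Fix $R\in\mathcal K$ and put $y_t(x)=(1-t)y(x)+t\hat Rx$. With $M^t=(1-t)M+tR\in\mathcal K$,

$$
y_t(x)=\hat M^t(x-z)+(1-t)s+\bigl[(1-t)e+t\hat Rz\bigr].
$$

The bracket has norm at most $L$, and $(1-t)s\in F$. If $y_t(x)\in F$, then (6) gives $\|x-z\|\le\kappa$, so $x\notin\partial X$. Hence the homotopy $w_t=v_R\circ y_t$ has no zero on $\partial X$. Since $w_1$ is the identity, (T3) gives a point with $y(x)\in F$, a contradiction.

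*The algorithm.* Run the procedure of Lemma 7, using $g(x)$ as the answer at $x$. Let $x^\star\in\mathcal D$ be an optimum. Choose $z\in Z$ within $\delta$ of it and $B$ with $g(x^\star)\in F_B$. By (2), for every $x$ there is $M\in\mathcal K$ with

$$
g(x)=\hat M(x-z)+g(x^\star)+\hat M(z-x^\star).
$$

The last term has norm at most $L\delta<\sigma\rho$. So $(z,B)$ can be eliminated only at a point with $\|x-z\|\le\rho$. Since all hypotheses are eliminated, some evaluated point lies within $2\rho$ of $x^\star$.

Define $\operatorname{res}(x)=\operatorname{dist}(g(x),F)$. By (2) and (6),

$$
\sigma\|x-x^\star\|\le\operatorname{res}(x)\le L\|x-x^\star\|.
$$

The evaluated point with the smallest residual is therefore within $2\kappa\rho=\varepsilon/L$ of $x^\star$. The number of evaluations is bounded by (4). ∎

**Lemma 9.** *Let $d(\mathcal Q)=0$ and let $\mathcal K\subset\mathcal Q$ be compact. For every problem in $\mathcal P(\mathcal K)$ with optimum $x^\star$,*

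$$
\tfrac\sigma2\|x-x^\star\|\le\operatorname{res}(x)\le L\|x-x^\star\|\qquad\text{for all }x.\tag{7}
$$

*Consequently Theorem 4(a) holds.*

*Proof.* The upper bound holds because $g(x^\star)\in F$. For the lower bound, fix $R\in\mathcal K$. By Lemma 6(ii), the formula

$$
T(\hat Rx-s)=g(x)-s\qquad(x\in\mathbb R^n,\ s\in F)
$$

defines a continuous map $T:\mathbb R^m\to\mathbb R^m$. For $x,x'$ close enough to a point $x_0$,

$$
\|g(x)-g(x')-\hat J(x_0)(x-x')\|\le\tfrac\sigma2\|x-x'\|.
$$

For $y=\hat Rx-s$ and $y'=\hat Rx'-s'$, inequality (6) with $M=J(x_0)$ then gives

$$
\tfrac\sigma2\|x-x'\|\le\|Ty-Ty'\|.\tag{8}
$$

It follows that $\|y-y'\|\le\|Ty-Ty'\|+2L\|x-x'\|\le(1+4\kappa)\|Ty-Ty'\|$. By invariance of domain $T$ is a local homeomorphism, and by (T2) it is a global one.

By (8), the map $g(x)-s\mapsto x$ is locally $2/\sigma$-Lipschitz on $\mathbb R^m$, and hence globally so. It sends $0$ to $x^\star$. This proves (7).

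Now suppose $x^\star$ lies in a known cube of radius $r$. Evaluate $g$ on an $r/(4\kappa)$-net of the cube, which has $\lceil4\kappa\rceil^n$ points. By (7), the point with the smallest residual is within $r/2$ of $x^\star$. Repeating this $\lceil\log_2(L/\varepsilon)\rceil$ times gives an $\varepsilon$-solution. ∎

**Lemma 10.** *Theorem 4(c) holds.*

*Proof.* Choose $M\in\mathcal Q$ and a multiplier $\lambda$ such that $S=S(\lambda)$ has size $n+1-d$. The rows in $S$ are dependent, so their common kernel $W$ has dimension at least $d$. Let $\mathcal K\subset\mathcal Q$ be a closed ball of radius $\theta$ about $M$.

Fix a smooth function $\varphi:\mathbb R^n\to[0,1]$, supported in the open unit cube, that equals $1$ exactly at $0$. Put $r=2\varepsilon\max\|\nabla\varphi\|_1/\theta$ and $\varphi_z(x)=\varphi((x-z)/r)$. For $z\in W\cap\mathcal D$, define

$$
g_i^z(x)=\begin{cases}M_ix+2\varepsilon\operatorname{sign}(\lambda_i)\,(1-\varphi_z(x)),&i\in S,\\ M_ix-\|M\|-1,&i\notin S.\end{cases}
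$$

The Jacobian stays in $\mathcal K$. The point $z$ is feasible, $g_i^z(z)=0$ for $i\in S$, and

$$
\sum_i\lambda_ig_i^z(x)=2\varepsilon\|\lambda\|_1(1-\varphi_z(x)).\tag{9}
$$

If $x$ is feasible and at least as good as $z$, the left side of (9) is nonpositive, so $x=z$. Thus $z$ is the unique optimum. If $x$ is an $\varepsilon$-solution, the left side is at most $\varepsilon\|\lambda\|_1$. Then $\varphi_z(x)\ge1/2$, so $x$ lies in the cube of radius $r$ about $z$.

There are $P=\Omega(\varepsilon^{-d})$ points of $W\cap\mathcal D$ whose cubes are disjoint. Outside its own cube, each of these problems agrees with one and the same affine problem. Given the affine answers, a deterministic algorithm with $t$ evaluations meets at most $t+1$ cubes, counting its output. For uniformly random $z$ it therefore succeeds with probability at most $(t+1)/P$. Averaging over random bits gives the same bound for randomized algorithms. ∎

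This completes the proof of Theorem 4.

**Remark 11 (non-smooth problems).** Bound (4) also holds for Lipschitz functions with $J\in\mathcal K$ almost everywhere. Mollification gives (2), and smoothness was otherwise used only to show that $g(x^\star)\in F$.

To recover this, note that $(1-t)g(x)+t\hat Rx$ avoids $F$ when $\|x\|>\|g(0)\|/\sigma$, by (2) and (6). So (T3) gives a point $\bar x$ with $g(\bar x)\in F_B$ for some $B$. From $\bar x$ to $x^\star$, the equalities stay zero and the inequalities in $B$ do not increase. If $0\in B$, then $\bar x$ is feasible, so $g_0$ does not increase either. Hence $p_{M,B}(x^\star-\bar x)\le0$ for the matrix in (2), and $\bar x=x^\star$.

**Remark 12 (communication).** Suppose the multiplier in Lemma 10 has two nonzero entries $\lambda_i,\lambda_j$, and that $g_i,g_j$ belong to different nodes. Then $\Omega(\varepsilon^{-d})$ bits must be exchanged, even if each node knows its own function completely.

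To see this, perturb only these two rows. Replace the amplitude $2\varepsilon$ by $2\varepsilon\|\lambda\|_1/\min(|\lambda_i|,|\lambda_j|)$ and rescale $r$ accordingly. Replace $\varphi_z$ by $\sum_{z\in U}\varphi_z$ in $g_i$ and by $\sum_{z\in V}\varphi_z$ in $g_j$. If $U\cap V=\{z\}$, the argument following (9) shows that $z$ is optimal and that every $\varepsilon$-solution lies in its cube. A protocol can thus find and verify the common element. But distinguishing $|U\cap V|=1$ from $U\cap V=\emptyset$ requires $\Omega(P)$ bits, even with randomization [18].

## IV. Special Cases

### A. Problems in Fast-Lipschitz form

Suppose $I-\nabla f$ is nonsingular throughout $\mathcal Q$, as it is for contractive constraints. The only possible multiplier, up to scale, is $(1,(I-\nabla f)^{-1}\nabla f_0)$. The defect is therefore the largest number of inequality multipliers that can vanish while the others are nonnegative. In particular, (3) implies EQC.

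**Theorem 13.** *Let $\mathcal Q$ be an open connected condition for problems in Fast-Lipschitz form, with $I-\nabla f$ nonsingular throughout. The following are equivalent, where $\mathcal K$ ranges over the compact subsets of $\mathcal Q$.*

*(a) EQC holds.*

*(b) Every problem in every class $\mathcal P(\mathcal K)$ is Fast-Lipschitz.*

*(c) $N(\mathcal K,\varepsilon)=o(1/\varepsilon)$ for every $\mathcal K$.*

*If instead $d=d(\mathcal Q)\ge1$, then $N(\mathcal K,\varepsilon)=O(\varepsilon^{-d})$ for every $\mathcal K$, and this order is attained for some $\mathcal K$.*

*Proof.* Theorem 4 gives the equivalence of (a) and (c), and also the lower bound.

Under (a), the only possible basis is $\{0,\dots,n\}$, so $F=\{0\}$. By Lemma 6(iii) and (7), every optimum is the unique zero of $g$. This is (b). If (a) fails, the multiplier in Lemma 10 has $\lambda_0>0$, so $S$ omits some constraint. That constraint is slack at the optimum $z$, and (b) fails.

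It remains to prove the upper bound. By (T2), $g$ is a homeomorphism whose inverse has a Lipschitz constant $C$ depending only on $\mathcal K$. Let $\Sigma$ be the set of vectors with at most $d$ nonzero coordinates. By (T1) and the definition of $d$, we have $g(x^\star)\in\Sigma$.

Subdivide $\mathcal D$ dyadically. Keep and subdivide a cube with center $c$ and radius $h$ only if $\operatorname{dist}(g(c),\Sigma)\le Lh$. A cube containing $x^\star$ is always kept.

At each level, the images of the kept centers are $2h/C$-separated. They lie within $Lh$ of $\Sigma$ and within $L$ of $g(0)$. Since $\Sigma$ is a finite union of $d$-dimensional subspaces, there are $O(h^{-d})$ of them. Reaching $h\le\varepsilon/L$ therefore takes $O(\varepsilon^{-d})$ evaluations.

Finally, output the best evaluated point among those that violate no constraint by more than $\varepsilon$. The center of the last cube containing $x^\star$ is one such point, so the output is an $\varepsilon$-solution. ∎

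### B. Contractions in an arbitrary norm

In [1] the constraint map is only required to behave well on a box that it maps into itself. Lemma 7 handles this setting without leaving the box.

**Theorem 14.** *Let $|\cdot|$ be any given norm on $\mathbb R^n$, let $X$ be a compact convex set of diameter at most $1$, and let $f:X\to X$ be nonexpansive. For $0<\varepsilon\le1$, a point with $|f(x)-x|\le\varepsilon$ can be found with at most $1+2n(n+1)\ln(9/\varepsilon)$ evaluations of $f$ in $X$.*

*Proof.* Put $\eta=\varepsilon/5$, fix $x_0\in X$, and let $f_\eta=(1-\eta)f+\eta x_0$. This is a contraction of $X$. Call its fixed point $\bar x$. Take as hypotheses an $\eta^2$-net $Z\subset X$ of size at most $(3/\eta^2)^n\le(9/\varepsilon)^{2n}$, and put

$$
C_z(x)=\{y\in X:|y-z|<|x-z|\}.
$$

These sets are convex and satisfy the openness assumption. A continuous selection would be a self-map of $X$ without a fixed point, contrary to Brouwer's theorem. So Lemma 7 applies, with answers $f_\eta(x)$.

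Let $z\in Z$ be within $\eta^2$ of $\bar x$. At the point $x$ where $z$ is eliminated,

$$
|x-\bar x|-\eta^2\le|x-z|\le|f_\eta(x)-z|\le(1-\eta)|x-\bar x|+\eta^2 .
$$

Hence $|x-\bar x|\le2\eta$, and $|f(x)-x|\le\eta+2|x-\bar x|\le\varepsilon$. ∎

This answers the question in [8, Sec. 1.3], and the bound does not involve a contraction factor. If $f$ has contraction factor $\alpha$, the point found is within $\varepsilon/(1-\alpha)$ of the fixed point. So once the norm is known, the fixed point of any problem satisfying the general qualifying condition of [1] can be located to relative accuracy $\varepsilon$ with $O\bigl(n^2\log\frac1{(1-\alpha)\varepsilon}\bigr)$ evaluations.

## V. Relaxations for Sparse Networks

In a network, a constraint depends only on neighboring variables, and some coefficients may be known exactly. Then $\mathcal Q$ is not open. In this section $\mathcal Q$ is connected and relatively open in a product $\mathcal L_0\times\dots\times\mathcal L_m$ of affine spaces, one for each row. All constraints are inequalities.

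Call an index set $S$ *dependent for $M$* if $0\in\operatorname{conv}\{M_i:i\in S\}$. The counterpart of EQC is the following.

> **Network Qualifying Condition (NQC).** All matrices in $\mathcal Q$ have the same dependent sets.

We use the larger class $\mathcal P'(\mathcal K)$, in which $\mathcal D$ need only contain a feasible point.

### A. Necessity

**Proposition 15.** *If NQC fails, then for some compact $\mathcal K\subset\mathcal Q$, finding $\varepsilon$-solutions in $\mathcal P'(\mathcal K)$ requires $\Omega(1/\varepsilon)$ evaluations.*

*Proof.* Consider the inclusion-minimal sets among those that are dependent for at least one matrix. Since NQC fails, one of them, $S$, is not dependent for all matrices. The matrices for which $S$ is dependent form a nonempty, closed, proper subset of $\mathcal Q$. By connectedness, this subset contains a point $M$ that is not interior to it.

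By minimality, the rows $M_j$ with $j\in S$ are the vertices of a simplex in their span $U$, with $0$ in its relative interior. Write $\sum_{j\in S}\lambda_jM_j=0$ with all $\lambda_j>0$.

If $\mathcal L_j\subseteq U$ for all $j\in S$, then $S$ would remain dependent near $M$. So there are $i\in S$ and a row vector $a\notin U$ such that the matrices obtained by replacing $M_i$ with $M_i+ta$, $|t|\le1$, form a segment $\mathcal K\subset\mathcal Q$. Choose $w\perp U$ with $\|w\|=1$ and $aw>0$.

Let $\varphi$ be the bump of Lemma 10 in dimension one. Put $\eta=2\varepsilon\|\lambda\|_1/\lambda_i$ and $r=\eta\max|\varphi'|$. For $z$ on the segment $[-w,w]$, let

$$
g_i(x)=M_ix+\eta\bigl(1-\varphi(a(x-z)/r)\bigr).
$$

Let $g_j(x)=M_jx$ for the other $j\in S$, and $g_j(x)=M_jx-\|M\|-1$ for $j\notin S$.

Then $z$ is feasible, and every $\varepsilon$-solution has $g_j(x)\le\varepsilon$ for all $j\in S$. Summing with weights $\lambda_j$ shows that it lies in the slab $|a(x-z)|<r$. There are $\Omega(1/\varepsilon)$ disjoint such slabs, and the argument ends as in Lemma 10. ∎

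### B. Node-wise conditions

A condition is *node-wise* if $\mathcal Q=\mathcal G_0\times\dots\times\mathcal G_m$ with convex factors. Each node can then check its own part separately.

**Theorem 16.** *Let $\mathcal Q$ be node-wise and satisfy NQC. For every compact $\mathcal K\subset\mathcal Q$, an $\varepsilon$-solution of any problem in $\mathcal P'(\mathcal K)$ can be found with at most $1+n(n+1)\ln\lceil L/\varepsilon\rceil$ evaluations.*

Together with Proposition 15, this is a dichotomy for every network topology. The bound depends on neither the number of constraints nor a condition number.

*Proof.* Let $G_i\subset\mathcal G_i$ be the convex hull of the $i$th projection of $\mathcal K$, and put $h_i(v)=\max_{a\in G_i}av$. Then $h_i(x-z)\le0$ implies $g_i(z)\ge g_i(x)$.

If $S$ is not dependent, then $0\notin\operatorname{conv}\bigcup_{i\in S}G_i$. By separation there is a unit vector $v_S$ with

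$$
h_i(v_S)<-\theta\qquad(i\in S),\tag{10}
$$

where $\theta>0$ can be chosen independently of $S$.

*Claim.* For every nonempty finite set $Z$ there is a point $x$ such that, for each $i$, at least $|Z|/(n+1)$ points $z\in Z$ satisfy $h_i(x-z)\le0$.

Let $\phi_i(x)$ be the $\lceil|Z|/(n+1)\rceil$-th smallest of the numbers $h_i(x-z)$. It is continuous and satisfies $\phi_i(x+v)\le\phi_i(x)+h_i(v)$. We need a point where $\Phi=\max_i\phi_i$ is nonpositive.

Suppose $\Phi>0$ everywhere, and let $x$ minimize $\Phi(x)+\theta\|x\|$. The set $S=\{i:\phi_i(x)=\Phi(x)\}$ is dependent, since otherwise a short step along $v_S$ would decrease this function, by (10). By Carathéodory's theorem, $S$ contains a dependent set $S'$ of size at most $n+1$.

Given $z$, choose rows $M_i\in G_i$ that attain $h_i(x-z)$. By NQC, $S'$ is dependent for this matrix too, so $h_i(x-z)\le0$ for some $i\in S'$. One index $i\in S'$ serves at least $|Z|/(n+1)$ points $z$. Then $\Phi(x)=\phi_i(x)\le0$, a contradiction. This proves the claim.

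Start with an $\varepsilon/L$-net $Z$ of $\mathcal D$ of size $\lceil L/\varepsilon\rceil^n$, and evaluate at the point $x$ of the claim.

- If some constraint has $g_i(x)>\varepsilon$, discard all $z$ with $h_i(x-z)\le0$.
- Otherwise record $x$ and discard all $z$ with $h_0(x-z)\le0$.

Repeat with the remaining points. None remain after the stated number of rounds.

Let $z^\star$ be a best feasible point of $\mathcal D$, and let $z$ be a nearest net point. Since $z$ violates no constraint by more than $\varepsilon$, it is discarded by the second rule. The point recorded at that step has $g_0(x)\le g_0(z)\le g_0(z^\star)+\varepsilon$. Hence the best recorded point is an $\varepsilon$-solution. ∎

### C. Hidden monotonicity

The authors of [1] suggest replacing the nonnegative orthant by other cones. For node-wise conditions in Fast-Lipschitz form, linear images of the orthant account for every case of EQC. This is a nonlinear counterpart of the theory of hidden Minkowski matrices [19], [20].

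**Proposition 17.** *Let $m=n$ and $\mathcal K=G_0\times\dots\times G_n$, with compact convex factors. Suppose $d(\mathcal K)=0$ and $\mathcal P(\mathcal K)\neq\emptyset$. Then there are a nonsingular matrix $H$ and a number $\gamma>0$, depending only on $\mathcal K$, with the following property. The substitution $x=Hy$ turns every problem in the class into*

$$
\max\ \tilde f_0(y)\quad\text{s.t.}\quad y\le\tilde f(y):=y-\gamma g(Hy),
$$

*where $\nabla\tilde f_0>0$, $\nabla\tilde f\ge0$, and $\tilde f$ is a contraction in a weighted maximum norm.*

*Proof.* By (T1) and Lemma 5, each $M\in\mathcal K$ has a multiplier $(1,\mu)$ with $\mu>0$, and no proper subset of the rows is dependent. As in (10), for each $j\in\{0,\dots,n\}$ there is a vector $v_j$ with $M_iv_j<0$ for all $i\ne j$ and all $M\in\mathcal K$. Let $H=[v_1\ \cdots\ v_n]$.

The new objective has derivative $-M_0H>0$. The matrix $\hat MH$ has negative off-diagonal entries, so $A=I-\gamma\hat MH\ge0$ for small $\gamma$, uniformly in $M$. Moreover $\mu^T\hat MH=-M_0H>0$, so $\mu^TA<\mu^T$ and $A$ has spectral radius less than one. Thus $\hat MH$ has a nonnegative inverse, and $H$ is nonsingular.

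Finally, $u=-H^{-1}v_0$ satisfies $\hat MHu>0$ for all $M\in\mathcal K$. Hence $u>0$ and $Au<u$. By compactness, $Au\le\alpha u$ for a common $\alpha<1$. So $\tilde f$ is a contraction in the norm $\max_i|y_i|/u_i$. ∎

After one change of variables, such a class therefore satisfies Qualifying Condition 1 of [1], the monotone case closest to interference functions.

## VI. Examples

### A. A sharp threshold

Let $n\ge2$ and $0<q,\alpha<1$. Consider problems in Fast-Lipschitz form, with inequality constraints, that satisfy

$$
q<\partial f_0/\partial x_i<1\quad(1\le i\le n),\qquad\|\nabla f\|<\alpha .
$$

This condition is open and convex. Qualifying Condition 3 of [1] applies when $\alpha\le q/(1+q)$. Indeed, the solution of $\mu=\nabla f_0+\nabla f\,\mu$ then satisfies $\mu_i>q-\alpha/(1-\alpha)\ge0$, so the defect is zero.

Now let $\alpha>q/(1+q)$. Choose $b,c\in(q,1)$ with $t=c/(b+c)<\alpha$. Let $\nabla f_0=(b,c,\dots,c)^T$. Let $\nabla f$ have first column $(t,-t,\dots,-t)^T$ and zeros elsewhere. Then $\mu=(b+c,0,\dots,0)^T$. Since $\mu=0$ is impossible in this class, the defect is exactly $n-1$. By Theorems 4 and 13, the complexity is

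$$
O(\log(1/\varepsilon))\quad\text{if }\alpha\le\frac q{1+q},\qquad\qquad\Theta(\varepsilon^{-(n-1)})\quad\text{if }\alpha>\frac q{1+q}.
$$

Just above the constant found in [1], every algorithm suffers the curse of dimensionality, although the objective is still increasing and the constraints are still contractive.

### B. More constraints than variables

Let $n=2$, let $m\ge2$ be even, and let $0<\theta<\pi/2$. For $0\le i\le m$, require $\nabla g_i$ to be nonzero and to make an angle less than $\theta$ with the direction $2\pi i/(m+1)$. The feasible set need not be convex, and the active constraints vary from one problem to another.

Two gradients can be opposite exactly when $2\theta>\pi/(m+1)$. If $\theta\le\pi/(2m+2)$, then EQC holds and Lemma 5 gives NQC. By Theorem 16, at most $1+6\ln\lceil L/\varepsilon\rceil$ evaluations are needed, whatever $m$ is. For any larger $\theta$, Theorem 4 shows that $\Omega(1/\varepsilon)$ are necessary.

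## VII. Conclusions and Future Work

Among classes defined by open connected conditions on the gradients, logarithmic complexity occurs exactly when the defect is zero. The optimum is then determined by the constraint values alone. For contractive problems in Fast-Lipschitz form, this means that the Fast-Lipschitz property is necessary as well as sufficient for efficient solution.

Several questions remain open.

- Can the evaluation points of Theorems 4(b) and 16 be computed in polynomial time when $\mathcal K$ is a polytope?
- Can the factor $n^2$ in (4) be reduced to about $n$? Can Theorem 14 be achieved without knowing the norm?
- Theorem 13 gives the exponent on the hard side for the Fast-Lipschitz form. With more constraints than variables, we have proved only the lower bound $\varepsilon^{-d}$.
- NQC is necessary on every sparse network, but we have proved it sufficient only for node-wise conditions.
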